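# A Short Convergence Proof for Distributed Parallel Support Vector Machines in Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short proof of the theorem of Lu, Roychowdhury, and Vandenberghe that sites exchanging support vectors over a strongly connected network (SCN) reach the globally optimal classifier in finitely many steps. Earlier proofs for general networks first show that the sites agree and then deduce that they are optimal. Our proof has no agreement stage. It reaches a contradiction by examining one training vector and one edge of the network. Its only tool is the fact that a nonoptimal point of a smooth concave function on a box can be improved in a single coordinate. The argument is self-contained, and it removes the assumption of positive definite Gram matrices on which the original proof depends.

**Index Terms**—Convergence, distributed data mining, strongly connected networks (SCNs), support vector machine (SVM).

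## I. INTRODUCTION

**T**RAINING data are often stored at several sites that cannot pool them. The support vector machine (SVM) [1] is attractive in this situation, because a site can summarize its local solution by its support vectors (SVs) and transmit only those. A vector that is useless locally may still matter globally, so the correctness of such an exchange requires proof.

Graf *et al.* proved convergence for the cascade SVM, a layered network with feedback [2]. Lu, Roychowdhury, and Vandenberghe introduced the distributed parallel SVM (DPSVM) and proved finite convergence on every strongly connected network (SCN) [3, Theorem 1]. They show that adjacent sites end with identical SVs, and then extend optimality to unions of training sets. Their key proposition, however, assumes positive definite Gram matrices. For a linear kernel, this fails as soon as there are more training vectors than dimensions.

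Notarstefano and Bullo analyzed a related algorithm, constraints consensus, for abstract optimization problems that satisfy a monotonicity axiom and a locality axiom [4]. Carlone *et al.* adapted that analysis to convex programs with unique minimizers [5]. Bürger *et al.* treated the exchange of cutting planes, using minimum-norm solutions [6]. These proofs also establish agreement among the nodes before they establish optimality.

In this paper, we prove optimality directly. If the site with the smallest objective value is not globally optimal, then some training vector improves its solution. We show that the same vector improves the solution of every site that sends to it. By strong connectivity, this defect reaches the site that holds the vector, where it is impossible. The solutions of different sites never need to coincide.

Section II specifies the problem and the algorithm, and Section III contains the entire proof. Section IV treats two implementation issues. Section V compares the proof with earlier ones and identifies the borrowed ideas. Section VI concludes.

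## II. DISTRIBUTED SUPPORT VECTOR MACHINE

### A. Problem

There are $N$ training vectors $x_i$ with labels $y_i\in\{+1,-1\}$. We identify each vector with its index in $S=\{1,\dots,N\}$. The vectors are spread over $L$ sites, which are the nodes of a directed network. We write $m\to l$ if there is an edge from site $m$ to site $l$.

*Definition 1:* The network is an SCN if it contains a directed path from each site to each other site.

In particular, every nonempty proper set of sites in an SCN is entered by an edge from outside.

### B. Support Vector Machine

We use the formulation of [3], in which the bias is absorbed into the weight vector by appending a constant coordinate to the data. Given a feature map $\phi$ and a regularization parameter $\gamma>0$, the training problem is

$$
\begin{aligned}
&\text{maximize} && D(\alpha)=\mathbf 1^T\alpha-\tfrac12\,\alpha^TQ\alpha\\
&\text{subject to} && 0\le\alpha\le\gamma\mathbf 1
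\end{aligned}
\tag{1}
$$

where $Q_{ij}=y_iy_j\langle\phi(x_i),\phi(x_j)\rangle$. The Gram matrix $Q$ is positive semidefinite, so $D$ is concave. We denote the optimal value of (1) by $h^*$.

A vector $\alpha$ defines the classifier

$$
H(x)=\operatorname{sign}\langle g(\alpha),\phi(x)\rangle,\qquad g(\alpha)=\sum_i\alpha_iy_i\phi(x_i).
$$

The *globally optimal classifier* is the one defined by a solution of (1). It does not depend on which solution is taken, since any two solutions $\alpha,\beta$ satisfy

$$
h^*\ge D\Big(\frac{\alpha+\beta}{2}\Big)=h^*+\tfrac18\|g(\alpha)-g(\beta)\|^2 .
$$

Training on a subset $A\subseteq S$ means maximizing the same function $D$ over the smaller box

$$
B(A)=\{\alpha\in[0,\gamma]^N:\ \alpha_i=0\text{ for all }i\notin A\}.
$$

We say that $\alpha$ *solves* $A$ if it is such a maximizer. The SVs of $\alpha$ form the set $V(\alpha)=\{i:\alpha_i>0\}$.

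### C. Algorithm

The DPSVM of [3] is the following procedure.

*Initialization:* Site $l$ holds an arbitrary set $S^{0,l}$, with $\bigcup_l S^{0,l}=S$. No SVs have been sent.

*Iteration:* For $t=1,2,\dots$, the following steps are performed.

1) Each site $l$ forms $S^{t,l}$ by adding the SVs it has received to $S^{t-1,l}$.
2) It computes any $\alpha^{t,l}$ that solves $S^{t,l}$, records $h^{t,l}=D(\alpha^{t,l})$, and sends $V(\alpha^{t,l})$ along its outgoing edges.
3) The algorithm stops if $t\ge2$ and $h^{t,l}=h^{t-1,l}$ for all $l$.

SVs may be merged either in the iteration in which they are computed or in the next one. Under both conventions, for $t\ge2$,

$$
S^{t-1,l}\subseteq S^{t,l}\quad\text{for all }l,\qquad
V(\alpha^{t-1,m})\subseteq S^{t,l}\quad\text{whenever }m\to l. \tag{2}
$$

## III. PROOF OF CONVERGENCE

We say that an index $i$ *improves* $\alpha\in B(S)$ if $D(\alpha)$ can be strictly increased by changing only $\alpha_i$, within $[0,\gamma]$.

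*Lemma 1—One Coordinate Suffices:* A vector $\alpha\in B(A)$ solves $A$ if and only if no index in $A$ improves it.

*Proof:* An improvement at an index in $A$ stays in $B(A)$, which gives one direction. Conversely, let $\beta\in B(A)$ have $D(\beta)>D(\alpha)$. By concavity,

$$
0<D(\beta)-D(\alpha)\le\sum_{i\in A}(\beta_i-\alpha_i)\,\partial_iD(\alpha).
$$

Some term of the sum is positive. For that $i$, a sufficiently small move of $\alpha_i$ toward $\beta_i$ increases $D$. ∎

The next proposition is the only place where connectivity is used.

*Proposition 1:* In an SCN, let the sets $S^1,\dots,S^L$ cover $S$, let $\alpha^l$ solve $S^l$ for each $l$, and let $V(\alpha^m)\subseteq S^l$ whenever $m\to l$. Then $D(\alpha^l)=h^*$ for all $l$.

*Proof:* Let $h=\min_l D(\alpha^l)$, and suppose that $h<h^*$. Take a site with value $h$. By Lemma 1, some index $i$ improves its solution. Fix this $i$ and put

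$$
W=\{l:\ D(\alpha^l)=h\text{ and }i\text{ improves }\alpha^l\}.
$$

The set $W$ is nonempty. Some site holds $i$, and by Lemma 1 that site is not in $W$. Hence there is an edge $m\to l$ with $m\notin W$ and $l\in W$.

Since $\alpha^m\in B(S^l)$, we have

$$
h\le D(\alpha^m)\le D(\alpha^l)=h,
$$

so $\alpha^m$ solves $S^l$. It does not solve $S^l\cup\{i\}$, because improving $\alpha^l$ at $i$ gives a vector in $B(S^l\cup\{i\})$ with value greater than $h$. By Lemma 1, some index in $S^l\cup\{i\}$ improves $\alpha^m$, and no index in $S^l$ does. Thus $i$ improves $\alpha^m$. Therefore $m\in W$, a contradiction. ∎

*Theorem 1:* For every SCN, every initial distribution of the data, and every choice of local solutions, the DPSVM stops at an iteration $T\le(L-1)N+2$. At that iteration, every $\alpha^{T,l}$ is a solution of (1), so every site has the globally optimal classifier.

*Proof:* The training sets never shrink, and their total size lies between $N$ and $LN$. Hence at most $(L-1)N$ iterations enlarge a set. Any iteration $t\ge2$ that enlarges no set passes the stopping test, which gives the bound on $T$.

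By (2) and the stopping test, $\alpha^{T-1,l}$ solves $S^{T,l}$. By (2) again, Proposition 1 applies to the sets $S^{T,l}$ and the vectors $\alpha^{T-1,l}$. Thus $h^{T,l}=h^{T-1,l}=h^*$ for all $l$. ∎

If $Q$ is positive definite, as assumed in [3], then (1) has only one solution. In that case, Theorem 1 also gives the further conclusion reached in [3] that all sites end with the same multipliers and the same SVs.

## IV. ALGORITHM IMPLEMENTATION

The two observations in this section are not needed for Theorem 1.

### A. Singular Gram Matrices

Singular Gram matrices are common in practice. The experiments in [3] use a linear kernel on more than 11 000 images of 784 pixels, so there $Q$ has rank at most 785. Theorem 1 covers this case. A proof through identical SV sets cannot cover singular matrices in general, as the following example shows.

Take two sites that send to each other, with $\gamma=1$, $\phi(x)=x$, and $x=[z;1]$. Site 1 holds the two points $z=(\pm1,0)$, and site 2 holds the four points $z=(\pm1,\pm1)$. The label of each point is its first coordinate. The first coordinate of $g(\alpha)$ is then $s=\mathbf 1^T\alpha$, so

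$$
D(\alpha)\le s-\tfrac12s^2\le\tfrac12 .
$$

The weights $1/2$ on the points of site 1 give $g=(1,0,0)$ and attain this bound. So do the weights $1/4$ on the points of site 2. Each site may therefore choose these weights in iteration 1 and keep them in iteration 2. The algorithm then stops with the optimal classifier at both sites and with disjoint SV sets.

### B. Synchronization

Proposition 1 makes no reference to time, so it also applies to the asynchronous implementation described in [3, Section IV-C].

*Corollary 1:* In an SCN whose initial sets cover $S$, suppose that every site trains at least once, never discards data, and sends its SVs along its outgoing edges after each training run. Suppose also that every transmitted vector is eventually included in a set on which the receiver trains. Then, after finitely many of its training runs, each site has the globally optimal classifier and keeps it.

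*Proof:* The sets on which site $l$ trains are nested subsets of $S$, so they reach a final set $S^l$. Let $\alpha^l$ be a solution that the site computes on $S^l$. The delivery assumption gives $V(\alpha^m)\subseteq S^l$ whenever $m\to l$. By Proposition 1, the optimal value on each $S^l$ is $h^*$. ∎

## V. COMPARISON WITH EARLIER PROOFS

### A. Borrowed Ideas

Lemma 1 is the standard first-order optimality condition on a box [7]. The observation that a local solution remains feasible at any site that receives its SVs is used in [2] and [3]. Termination by finiteness of the data appears in [3]. Reasoning about the constraints that a solution violates is the method of LP-type problems and violator spaces [8], [9], applied to networks in [4]. In that language, the last paragraph of the proof of Proposition 1 verifies one instance of locality.

Our contribution is the reduction of the theorem to that single instance, through the choice of a site of least value and one improving index. To our knowledge, this argument has not appeared before.

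### B. Steps Removed

The proof in [3] runs through two lemmas, a corollary, and a proposition. It partitions the Gram matrix of each merged problem into nine blocks and uses strict convexity to identify the SV sets of adjacent sites. It then checks the Karush–Kuhn–Tucker conditions on the union of their training sets, and extends the conclusion across the network. Section III needs no block partition, no identification of solutions, and no optimality statement about the union of two sites' data.

The proof of [4, Theorem IV.4] first shows that all nodes reach a common value. Two further steps then lead to the global optimum by way of the locality axiom. To use it here, one must also verify the axioms for the soft-margin SVM and transfer the argument to a different update rule and stopping test. Proposition 1 replaces the three steps and the verification by one argument about one edge.

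The agreement arguments can themselves be shortened when solutions are unique, as in [3] and [5], but they still need more ingredients. In the dual, one needs both an optimality test such as Lemma 1 and uniqueness, which fails in Section IV-A. In the primal, one needs strong duality to connect the algorithm with the primal problem, uniqueness of the primal solution, and the fact that the SVs alone determine that solution. The present proof needs only Lemma 1.

## VI. CONCLUSION

We have proved that the DPSVM reaches the globally optimal classifier in finitely many steps on every SCN. The main features of the proof are as follows.

- It follows one improving training vector across one edge, without first showing that the sites agree.
- It relies on no external result beyond the tangent inequality for concave functions.
- It covers the original stopping rule, every positive semidefinite kernel, and arbitrary choices among local solutions.
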